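\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}
\newtheorem{assump}{Assumption}

\renewcommand{\hat}{\widehat}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\MP}{\mathcal{M}_{\mathrm{pos}}}
\newcommand{\MA}{\mathcal{M}_{\mathrm{add}}}
\newcommand{\tP}{\hat{\theta}_{\mathrm{pos}}}
\newcommand{\tA}{\hat{\theta}_{\mathrm{add}}}
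\newcommand{\dep}{\mathrm{dep}}

\title{\textbf{Minimax Inference on Causal Derivative Effects Under Either Positivity or Additive Confounding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The derivative of a dose-response curve is identified under the positivity condition. It is also identified without positivity when confounding is additive. Existing estimators require the analyst to know which of the two conditions holds.
In this paper, we determine the cost of not knowing. We consider a smooth density of the treatment and $d$ covariates on an unknown support, with no smoothness of the outcome model in the covariates.
Each condition alone yields the one-dimensional minimax rate. Over their union, the minimax rate contains an additional term, which equals $n^{-\frac{2d+1}{d(d+2)}}$ for Lipschitz support boundaries. Robustness to the identification condition thus brings back the curse of dimensionality.
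The new rate is polynomially faster than the rate $n^{-1/d}$ of support estimation, and we attain it with an inverse probability weighting estimator built from close pairs of observations. For $d\ge 3$, it is also the minimax separation rate for testing positivity. The upper and lower bounds match up to constants and extend to H\"older boundaries of order at most one.
\end{abstract}

\section{Introduction}

This paper studies whether one estimator of the causal derivative effect can be valid under two different identification conditions. Let $Y(t)$ be the potential outcome at level $t$ of a continuous treatment $T$, and let $\bS\in\mathbb{R}^d$ be the covariates. The estimand is $\theta(t)=\frac{d}{dt}\E[Y(t)]$.

\citet{zc} give two families of estimators of $\theta(t)$. The first assumes positivity and leaves $\mu(t,\bs)=\E[Y(t)|\bS=\bs]$ unstructured. The second drops positivity, assumes the additive confounding model $\mu(t,\bs)=\bar m(t)+\eta(\bs)$, and averages over an interior region of the support of $\bS$ given $T=t$. Neither family covers the setting of the other. Their Proposition 3 shows that the usual inverse probability weighting (IPW) estimator is inconsistent without positivity. Conversely, an average over an interior region is in general not the population average when effects are heterogeneous.

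It is therefore natural to ask for an estimator that is accurate whenever \emph{at least one} of the two conditions holds. Both conditions restrict the observed distribution, so the data might be expected to select the valid one at little cost. We show that this expectation fails unless $d$ is small. Suppose that $\mu$ is $\beta$-smooth in $t$ and the support boundary is $\gamma$-H\"older in the covariates with $\gamma\le1$. Define
\begin{equation}\label{rates}
D=1+\frac{d-1}{\gamma},\qquad r_n=n^{-\frac{\beta-1}{2\beta+1}},\qquad \rho_n=n^{-\frac1D},\qquad \tau_n=n^{-\frac{2D+1}{D(D+2)}}.
\end{equation}
The minimax rate is $r_n$ under positivity and $r_n$ under additivity. When we only know that one of them holds, it is $r_n+\tau_n$.

\citet{zc} point out a link between their method and support estimation. Our result shows that the unknown support limits every estimator over the union model, although it affects the rate in neither model alone. The limit is not the classical rate $\rho_n$ of support estimation, since $\rho_n^2\ll\tau_n\ll\rho_n$.

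\subsection{Contributions and Outline of the Paper}

\hspace{4pt} {\bf 1. Identification and Benchmark Rates:} In Section~\ref{sec:frame}, we identify $\theta(t)$ over the union model and show that each model alone has the minimax rate $r_n$.

{\bf 2. Lower Bound:} In Section~\ref{sec:lower}, we prove that the error over the union is at least of order $\tau_n$, even for uniform densities. No fixed order of smoothness of $\mu$ in the covariates removes the dependence on $d$.

{\bf 3. Optimal Estimation:} In Section~\ref{sec:upper}, we construct an estimator that attains $r_n+\tau_n$ with both the density and the support unknown.

{\bf 4. Testing Positivity:} In Section~\ref{sec:test}, we show that $\tau_n$ is the order of the smallest positivity violation that can be detected uniformly.

\subsection{Other Related Works}

\citet{zcg} identify $\theta(t)$ under an extrapolation condition that covers additive confounding, and they note that it neither implies nor follows from positivity. \citet{vw} bound the dose-response curve without positivity and find that locating the zero-density region drives the error of their estimators. Doubly robust \emph{identification} has been developed for panel data by \citet{ai} and for multiple environments by \citet{db}. In Gaussian models, \citet{cl} show that a linear functional can be harder to estimate over a union of convex sets than over each set. We are not aware of earlier estimators or minimax bounds for the union considered here.

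Our support model is the boundary fragment of \citet{kt}. \citet{rs} and \citet{rw} estimate functionals of a boundary faster than the boundary itself, and the latter also test a fully specified boundary. Positivity is instead a composite hypothesis, which says that an unknown boundary does not depend on $t$. It resembles the separability condition for production frontiers, for which \citet{dsw} give asymptotic tests.

Several of our tools have precedents. The derivative weights follow \citet{mm} and \citet{zc}, and the pilot boundary is the envelope estimator of \citet{rs}. Quadratic test statistics are classical \citep{is}, as are lower bounds from mixtures that agree on single observations \citep{rtlv}. A coarse fit is combined with very close pairs for variance estimation by \citet{dmrw}; see also \citet{ap}.

\subsection{Notations}

We write $|A|$ for Lebesgue measure, $\|\cdot\|$ for the maximum norm of a vector, and $\|\cdot\|_2$ for its Euclidean norm. The H\"older ball $\mathcal{H}^\beta(M)$ contains the functions whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $M$, with those of the highest order being H\"older continuous with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$. The constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on the fixed parameters of the model, and $n$ is always sufficiently large. We abbreviate $\rho=\rho_n$.

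\section{Basic Framework and Identification Under Either Condition}
\label{sec:frame}

We observe $n$ independent copies of $(Y,T,\bS)$, where $T\in[0,1]$ and $\bS=(\bm X,Z)$ lies in $\Omega=[0,1]^{d-1}\times[0,2]$ with $d\ge2$. Fix $\beta>1$, $\gamma\in(0,1]$, $\alpha>\beta(D+1)$, $L>0$, $M\ge2$, and $\ell\in(0,\frac14]$. The target is $\theta=\theta(t_0)$ at a fixed $t_0\in[2\ell,1-2\ell]$.

\begin{assump}[Outcome model]\label{a:out}
Consistency and ignorability hold, so that $\E(Y|T,\bS)=\mu(T,\bS)$. In addition, $\mu(\cdot,\bs)\in\mathcal{H}^\beta(M)$ for every $\bs$, and $\E(Y^2|T,\bS)\le M^2$.
\end{assump}

\begin{assump}[Support]\label{a:supp}
The support of $(T,\bS)$ is $\cJ=\{(t,\bx,z)\in[0,1]\times\Omega: z\le b(t,\bx)\}$ for an unknown function $b$ with values in $[1,2]$. Moreover,
\begin{enumerate}
\item[(a)] $|b(t,\bx)-b(t',\bx')|\le L\left(|t-t'|+\|\bx-\bx'\|^\gamma\right)$;
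\item[(b)] each nonempty set $\cT(\bs)=\{t:(t,\bs)\in\cJ\}$ is an interval of length at least $\ell$.
\end{enumerate}
\end{assump}

\begin{assump}[Density]\label{a:den}
The density of $(T,\bS)$ is $f\cdot\one_{\cJ}$ for an unknown $f\in\mathcal{H}^\alpha(M)$ on $[0,1]\times\Omega$ with $f\ge1/M$.
\end{assump}

Assumption~\ref{a:supp}(a) implies the support shrinking version of Assumption 6 in \citet{zc}. Assumption~\ref{a:supp}(b) gives each individual a range of feasible doses, and it ensures that $p_{T|\bS}\le M^2/\ell$. Since $\mu$ is only measurable in $\bs$, confounding must be removed through the treatment model, as in \citet{rr}. The smoothness of $f$ is used only to estimate $f$.

The conditional and marginal supports of $\bS$ are $\cS(t)=\{z\le b(t,\bx)\}$ and $\cS=\{z\le B(\bx)\}$, where $B(\bx)=\max_t b(t,\bx)$. The \emph{depth} of $\bs\in\cS$ is $\dep(\bs)=B(\bx)-z$. Let $\cM$ be the class of laws satisfying Assumptions~\ref{a:out}--\ref{a:den}, and define
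$$\MP=\{\P\in\cM: b\text{ does not depend on }t\},\qquad \MA=\{\P\in\cM:\mu(t,\bs)=\bar m(t)+\eta(\bs)\}.$$
Within $\cM$, the first class is exactly the class on which positivity holds.

To describe violations of positivity, let $b_1(\bx)=\max_{t\le\ell}b(t,\bx)$, $b_2(\bx)=\max_{t\ge1-\ell}b(t,\bx)$, and
$$b_*=\min(b_1,b_2),\qquad \cS_*=\{z\le b_*(\bx)\},\qquad \cV=\cS\setminus\cS_*.$$
For $\bs\in\cS_*$, the interval $\cT(\bs)$ contains $I=[\ell,1-\ell]$, so $\partial_t\mu(t_0,\bs)$ is identified. Positivity gives $\cS_*=\cS$, while additivity gives $\partial_t\mu(t_0,\bs)=\theta$ for all $\bs$. Hence,
$$\theta=\E\left[\partial_t\mu(t_0,\bS)\,\middle|\,\bS\in\cS_*\right]\quad\text{on }\MP\cup\MA,$$
and $\theta$ is identified over the union. We study the minimax risk $\mathcal{R}_n(\cM')=\inf_{\hat\theta}\sup_{\P\in\cM'}\E|\hat\theta-\theta|$.

\subsection{Nonparametric Estimation When the Valid Condition Is Known}

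Split the data into five folds of size $\lfloor n/5\rfloor$ with empirical measures $\Pn^{(1)},\dots,\Pn^{(5)}$. The first fold gives a kernel estimator $\hat f$ with values in $[1/M,M]$, which is specified in Appendix~\ref{app:aux}. Put $\hat q(\bs)=\int_0^1\hat f(t,\bs)\,dt$.

Let $\varphi$ be a bounded function supported on $[-1,1]$ with $\int u^j\varphi(u)\,du=\one_{\{j=1\}}$ for $0\le j\le\lceil\beta\rceil-1$. Set $\varphi_h(t)=h^{-2}\varphi\left(\frac{t-t_0}{h}\right)$. For $h\le\ell$, it is supported in $I$, and Taylor's theorem gives
\begin{equation}\label{kern}
\int\varphi_h(t)\mu(t,\bs)\,dt=\partial_t\mu(t_0,\bs)+O(h^{\beta-1}),\qquad \int|\varphi_h|=\frac1h\int|\varphi|,\qquad \int\varphi_h^2\lesssim h^{-3}.
\end{equation}
With $h_0=\ell n^{-1/(2\beta+1)}$, the analogues of the two IPW estimators in \citet{zc} are
$$\tP=\Pn^{(3)}\left[\frac{\hat q(\bS)\,\varphi_{h_0}(T)\,Y}{\hat f(T,\bS)}\right],\qquad \tA=\Pn^{(3)}\left[\frac{\one_{\{Z\le1\}}\,\varphi_{h_0}(T)\,Y}{\hat f(T,\bS)}\right],$$
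both clipped to $[-M,M]$.

\begin{proposition}[Minimax rates under a known condition]\label{prop:single}
The estimators $\tP$ and $\tA$ have risk $O(r_n)$ uniformly over $\MP$ and $\MA$, respectively. Moreover, $\mathcal{R}_n(\MP)\asymp\mathcal{R}_n(\MA)\asymp r_n$.
\end{proposition}

The proof is standard and is given in Appendix~\ref{app:single}. Neither estimator uses an estimate of the support.

\section{Lower Bound When the Valid Condition Is Unknown}
\label{sec:lower}

For $\sigma\ge0$, let $\cM^\sigma\subset\cM$ contain the laws for which $f$ is constant, $Y\in\{-1,1\}$, and, if $\sigma>0$, $\mu$ extends to a function of $(t,\bs)$ in $\mathcal{H}^\sigma(M)$.

\begin{theorem}[Lower bound over the union model]\label{thm:lower}
For each $\sigma\ge0$, there is a constant $c_\sigma>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\P\in(\MP\cup\MA)\cap\cM^\sigma}\P\left(|\hat\theta-\theta|\ge c_\sigma\tau_n^{1+\sigma/\gamma}\right)\ge0.4 .$$
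In particular, $\mathcal{R}_n(\MP\cup\MA)\gtrsim\tau_n$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It compares two explanations of an association between $T$ and $Y$ in a strip of thickness $\tau$ along the boundary of $\cS$. In the first, positivity holds and the individuals in the strip respond to the treatment. In the second, nobody responds, but those with high baseline outcomes tend to be ineligible for low doses, and conversely. A single observation has the same law under both explanations. They can be told apart only through two observations in a common cell of volume about $\tau^D$.

\begin{remark}[Origin of the exponent]
The following count is a heuristic guide to the proofs. The strip contains about $n^2\tau^{D+1}$ such pairs. However, it can only be located within a layer of thickness $\rho$, which contains about $n^2\rho\tau^D$ pairs. Equating the first number with the square root of the second gives
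\begin{equation}\label{balance}
\tau_n^{D+2}=\frac{\rho}{n^2}=\rho^{2D+1},
\end{equation}
which agrees with \eqref{rates}.
\end{remark}

For any fixed $\sigma$, the exponent in Theorem~\ref{thm:lower} tends to zero as $d\to\infty$. Thus, the loss is not an artifact of allowing discontinuous outcome models.

\section{Nonparametric Inference on $\theta(t)$ Under Either Condition}
\label{sec:upper}

Two obstacles arise in matching Theorem~\ref{thm:lower}. First, discarding the whole layer in which the boundary is uncertain costs a bias of order $\rho$ under positivity. Second, retaining an undetected violation of mass $\tau_n$ can cost a bias of order $\tau_n/h_0$ under additivity, because derivative weights amplify confounding. We address both by increasing the bandwidth as the depth decreases. The depth of an individual observation cannot be estimated at the required accuracy, but suitable functions of it have nearly unbiased estimators.

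\subsection{A Multiscale IPW Estimator of $\theta(t)$}

Let $\varepsilon_n=\max(r_n,\tau_n)$ and $v_j=2^{-j}\rho$, and let $J$ be the smallest $j\ge0$ with $v_j\le\varepsilon_n$. Define
$$h_j=\max\left\{h_0,\ \ell\,2^{-a(J-j)}\right\}\quad\text{for }1\le j\le J,\qquad a=\frac{\beta+2}{3(\beta-1)}.$$

$\bullet$ {\bf Boundary Layer:} Using the second fold, let
$$\hat B(\bx)=\max\left\{1,\ \max_i\left(Z_i-L\|\bx-\bm X_i\|^\gamma\right)\right\},\qquad \Lambda=\{\bs\in\Omega: z>\hat B(\bx)-\rho\}.$$
We set $\Lambda_0=\Omega$ and $\Lambda_j=\Lambda$ for $j\ge1$.

$\bullet$ {\bf Depth Weights:} Consider the box above $\bs=(\bx,z)$ given by
$$\mathcal{A}_j(\bs)=\left\{(\bx',z'):\ \bx'\in[0,1]^{d-1},\ \|\bx'-\bx\|^\gamma\le v_j,\ (L+1)v_j\le z'-z\le(L+2)v_j\right\}.$$
Let $\hat w_{-1}=0$. For $0\le j\le J$, let $\hat w_j(\bs)=1$ if $\bs\notin\Lambda$, and otherwise
$$\hat w_j(\bs)=\Pn^{(4)}\left[\frac{\one_{\{T\in I,\ \bS\in\mathcal{A}_j(\bs)\}}}{|I|\,|\mathcal{A}_j(\bs)|\,\hat f(T,\bS)}\right].$$
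We estimate the part of the effect that $\tA$ misses by
\begin{equation}\label{Gamma}
\hat\Gamma=\sum_{j=0}^J\Pn^{(5)}\left[\frac{\hat q(\bS)\,\varphi_{h_j}(T)}{\hat f(T,\bS)}\left\{\hat w_j(\bS)-\hat w_{j-1}(\bS)\right\}\left\{Y-(T-t_0)\tA\right\}\right].
\end{equation}

$\bullet$ {\bf Bound on the Confounding Bias:} Let $\bm\chi(t)=\left(1-\ell^{-1}\one_{\{t\le\ell\}},\ 1-\ell^{-1}\one_{\{t\ge1-\ell\}}\right)$, which integrates to zero over $[0,1]$. For $v\in(0,1]$, tile $[0,1]^{d-1}\times[0,\infty)$ by cells $C$ of height $v/8$ whose bases are cubes of side $1/\lceil(8L/v)^{1/\gamma}\rceil$. Then $|C|\asymp v^D$. For $\Lambda'\in\{\Omega,\Lambda\}$, define
$$\hat Q(v,\Lambda')=\sum_C\frac1{|C|}\left\langle\Pn^{(4)}\left[\frac{\one_{\{\bS\in C\cap\Lambda'\}}\bm\chi(T)}{\hat f(T,\bS)}\right],\ \Pn^{(5)}\left[\frac{\one_{\{\bS\in C\cap\Lambda'\}}\bm\chi(T)}{\hat f(T,\bS)}\right]\right\rangle.$$
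This statistic is large when close neighbors avoid the same doses. With $C_0=4M^2\ell^{-2}\int|\varphi|$, set
$$\hat\Delta=C_0\left(\sum_{j=0}^J\frac{\hat Q(v_j,\Lambda_j)}{h_j}\right)_+ .$$

$\bullet$ {\bf Final Estimator:} We keep only the part of $\hat\Gamma$ that a violation of positivity cannot explain:
\begin{equation}\label{final}
\hat\theta_{\cup}=\tA+\mathrm{sign}(\hat\Gamma)\left(|\hat\Gamma|-\hat\Delta\right)_+ .
\end{equation}

\subsection{Asymptotic Theory}

\begin{theorem}[Minimax rate over the union model]\label{thm:upper}
The estimator \eqref{final} satisfies $\E|\hat\theta_\cup-\theta|\lesssim r_n+\tau_n$ uniformly over $\MP\cup\MA$. Consequently,
$$\mathcal{R}_n(\MP\cup\MA)\asymp n^{-\frac{\beta-1}{2\beta+1}}+n^{-\frac{2D+1}{D(D+2)}}.$$
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Robustness to the identification condition leaves the rate unchanged if and only if $\frac{2D+1}{D(D+2)}\ge\frac{\beta-1}{2\beta+1}$. For example, take Lipschitz boundaries and $\beta=3$, which corresponds to the rate $n^{-2/7}$ in \citet{zc}. The rate is unchanged for $d\le5$. It is $n^{-13/48}$ for $d=6$ and $n^{-41/440}$ for $d=20$.

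\begin{remark}[Confidence sets]
By Markov's inequality, an interval centered at $\hat\theta_\cup$ with length $O(r_n+\tau_n)$ has uniform $95\%$ coverage over the union. Applying Theorem~\ref{thm:lower} to the midpoint shows that no interval with this coverage has worst-case expected length $o(\tau_n)$. In contrast, two intervals of length $O(r_n)$ around $\tP$ and $\tA$ together form a valid confidence set. The term $\tau_n$ is therefore the cost of choosing between two candidates, one of which is accurate.
\end{remark}

\subsection{Testing the Positivity Condition}
\label{sec:test}

Let $\nu(\P)=\P\left(\bS\notin\cS(t_0)\right)$ be the proportion of the population that cannot receive the dose $t_0$.

\begin{theorem}[Minimax separation rate]\label{thm:test}
Let $d\ge3$.
\begin{enumerate}
\item[(a)] For each $\delta\in(0,1)$, there are constants $C_1,C_2$ with the following property. The test that rejects when $\hat Q(\rho,\Omega)+\hat Q(\tau_n,\Lambda)>C_1\tau_n$ has type I error at most $\delta$ over $\MP$ and type II error at most $\delta$ over $\{\P\in\cM:\nu(\P)\ge C_2\tau_n\}$.
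\item[(b)] There is a constant $c_2>0$ such that, for any test of $\MP$ against $\{\P\in\MA:\nu(\P)\ge c_2\tau_n\}$, the two worst-case error probabilities sum to at least $0.8$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:test}. Even under positivity, the minimax error for $\cS$ in the volume of the symmetric difference is of order $\rho_n$ \citep[Chapter 7]{kt}. The test thus detects violations that are polynomially smaller than the worst-case error of any support estimator.

\section{Discussion}

We have determined the minimax rate for a causal derivative effect when either positivity or additive confounding may be the valid condition. The rate is the larger of the usual one-dimensional rate and the detection limit for violations of positivity. Two directions remain open.

{\bf 1. Additional smoothness:} Theorem~\ref{thm:lower} covers outcome models that are smooth in the covariates, but we have a matching upper bound only for $\sigma=0$. The exact rate for boundaries with $\gamma>1$ is also unknown.

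{\bf 2. General supports and implementation:} Our upper bound uses a boundary that is a graph over known coordinates, and the estimator depends on the constants of the model. The lower bound applies to any larger class of supports. We have not studied data-driven tuning or finite-sample performance.

\newpage
\begin{center}{\LARGE\bf Supplementary Materials}\end{center}
\appendix

\section{Auxiliary Results}
\label{app:aux}

All statements in this section hold uniformly over $\cM$. We write $\E'$ and $\mathrm{Var}'$ for the mean and variance given the first three folds.

We first define $\hat f$. Let $k_0$ and $k_1$ be Lipschitz functions on $\mathbb{R}$ supported on $[0,1]$ and $[2L,2L+1]$, respectively. Each has integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil$. Let $\iota(u)=1$ for $u<\frac12$ and $\iota(u)=-1$ otherwise. With $\kappa=(\log n/n)^{1/(2\alpha+D+1)}$, we obtain $\hat f(t,\bx,z)$ by clipping
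$$\Pn^{(1)}\left[\frac1{\kappa^{D+1}}\,k_0\!\left(\frac{T-t}{\iota(t)\kappa}\right)k_1\!\left(\frac{Z-z}{\iota(z)\kappa}\right)\prod_{i=1}^{d-1}k_0\!\left(\frac{X_i-x_i}{\iota(x_i)\kappa^{1/\gamma}}\right)\right]$$
to $[1/M,M]$, where $X_i$ here denotes the $i$th coordinate of $\bm X$. Put $e_n=\sup_{\cJ}|f/\hat f-1|$, so that $e_n\le M^2$.

\begin{lemma}[Nuisance estimators]\label{lem:nuis}
(a) $\E e_n\lesssim n^{-\beta/(2\beta+1)}\asymp h_0r_n$.
(b) $\hat B$ is $\gamma$-H\"older with constant $L$, $\hat B\le B$, and $\E|\Lambda\cap\cS|\lesssim\rho$.
\end{lemma}

\begin{proof}
(a) For $(t,\bx,z)\in\cJ$, every point $(t',\bx',z')$ in the support of the kernel lies in $\cJ$. Indeed, $0\le z'\le1$ if $z<\frac12$, and $0\le z'\le z-2L\kappa\le b(t',\bx')$ otherwise. The bias is thus $O(\kappa^\alpha)$ uniformly over $\cJ$.

The summands and their variances are $O(\kappa^{-(D+1)})$. For each of the $2^{d+1}$ sign patterns, the summands are Lipschitz in $(t,\bx,z)$ with a constant polynomial in $n$. Bernstein's inequality over a grid of polynomial size therefore bounds the expected supremum of the centered average by $O\big(\sqrt{\log n/(n\kappa^{D+1})}\big)=O(\kappa^\alpha)$. Clipping does not increase the error. Finally, $\alpha>\beta(D+1)$ is equivalent to $\frac{\alpha}{2\alpha+D+1}>\frac{\beta}{2\beta+1}$.

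(b) Both $B$ and $\hat B$ are maxima of $\gamma$-H\"older functions with constant $L$. Since $Z_i\le B(\bm X_i)\le B(\bx)+L\|\bx-\bm X_i\|^\gamma$, we have $0\le B-\hat B\le1$. For $u\in(0,1]$, the set
$$\left\{(\bx',z')\in\Omega:\ \|\bx'-\bx\|^\gamma\le \tfrac{u}{4L},\ \ B(\bx)-\tfrac u2\le z'\le B(\bx)-\tfrac u4\right\}$$
lies in $\cS$, where $p_{\bS}\ge\ell/M$. It therefore has probability at least $cu^D$ for some $c>0$. One observation in this set forces $B(\bx)-\hat B(\bx)<u$. Hence, $\E[B(\bx)-\hat B(\bx)]\le\int_0^1\exp(-c\lfloor n/5\rfloor u^D)\,du\lesssim\rho$. The claim follows from $|\Lambda\cap\cS|\le\rho+\int(B-\hat B)$.
\end{proof}

\begin{lemma}[Variance of an average over close pairs]\label{lem:var}
Condition on the first three folds. Let $O,O'$ be independent observations with covariates $\bS,\bS'$. Write $\bS\sim\bS'$ if $\|\bm X-\bm X'\|^\gamma+|Z-Z'|$ is at most a fixed multiple of $v$. Suppose that
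$$|H(O,O')|\le G(O)\,\one_{\{\bS\in\Lambda'\}}\,v^{-D}\one_{\{\bS\sim\bS'\}}\quad\text{and}\quad\E'[G(O)^2|\bS]\le\varsigma^2.$$
Then the average of $H$ over all $O$ in the fifth fold and $O'$ in the fourth fold has variance $O\left(\varsigma^2|\Lambda'\cap\cS|\left\{\frac1n+\frac1{n^2v^D}\right\}\right)$.
\end{lemma}

\begin{proof}
Let $W=v^{-D}\one_{\{\bS\sim\bS'\}}$. Since $p_{\bS}\le M$, both $\E'(W|O)$ and $\E'(W|O')$ are $O(1)$. By the conditional Cauchy--Schwarz inequality, the second moments of $\E'(H|O)$ and $\E'(H|O')$ are at most a constant times $\E'[G^2\one_{\{\bS\in\Lambda'\}}W]\lesssim\varsigma^2|\Lambda'\cap\cS|$. Likewise, $\E'H^2\lesssim v^{-D}\varsigma^2|\Lambda'\cap\cS|$. In the Hoeffding decomposition of the variance, the first two moments carry a factor $O(1/n)$ and the last carries a factor $O(1/n^2)$.
\end{proof}

Define $\bm g(\bs)=\int_{\cT(\bs)}\bm\chi(t)\,dt$, which is zero outside $\cS$, and
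$$Q(v,\Lambda')=\sum_C\frac1{|C|}\Big\|\int_{C\cap\Lambda'}\bm g(\bs)\,d\bs\Big\|_2^2.$$

\begin{lemma}[Properties of the pair statistic]\label{lem:Q}
Let $v\in(0,1]$ and $\Lambda'\in\{\Omega,\Lambda\}$. Write $Q=Q(v,\Lambda')$, $\hat Q=\hat Q(v,\Lambda')$, and $\lambda=|\Lambda'\cap\cS|$.
\begin{enumerate}
\item[(a)] $\left|\cV\cap\Lambda'\cap\{\dep\ge v\}\right|\le2\ell^{-2}Q$. Under positivity, $Q=0$.
\item[(b)] $\big|\sqrt{\E'\hat Q}-\sqrt Q\big|\lesssim e_n\sqrt\lambda$, \ $|\E'\hat Q-Q|\lesssim e_n\lambda$, \ and \ $\mathrm{Var}'(\hat Q)\lesssim\lambda\left(\frac1n+\frac1{n^2v^D}\right)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Under positivity, $\bm g=\bm 0$. In general, $\cV=\cV_1\cup\cV_2$ with $\cV_k=\{b_k(\bx)<z\le B(\bx)\}$. The interval $\cT(\bs)$ misses $[0,\ell]$ on $\cV_1$ and misses $[1-\ell,1]$ on $\cV_2$. Thus, the $k$th coordinate of $\bm g$ equals $|\cT(\bs)|\ge\ell$ on $\cV_k$.

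Fix $k$. We have $\cV_k\cap\Lambda'=\{b^-(\bx)<z\le B(\bx)\}$, where $b^-$ is either $b_k$ or $\max(b_k,\hat B-\rho)$. Both $b^-$ and $B$ vary by at most $v/8$ over the base of a cell. Suppose that $B(\bx)-b^-(\bx)\ge v$. Every cell over $\bx$ whose $z$-range lies in $\left(b^-(\bx)+\frac v8,\,B(\bx)-\frac v8\right]$ is contained in $\cV_k\cap\Lambda'$. On the vertical line at $\bx$, these cells cover a length of at least
$$B(\bx)-b^-(\bx)-\frac v2\ge\frac{B(\bx)-b^-(\bx)}2.$$
Every point of $\cV_k\cap\Lambda'$ with depth at least $v$ lies over such an $\bx$. By Fubini's theorem, $|\cV_k\cap\Lambda'\cap\{\dep\ge v\}|$ is at most twice the total volume of the cells contained in $\cV_k\cap\Lambda'$. Each of these cells contributes at least $\ell^2|C|$ to $Q$ through the $k$th coordinate. Summing over $k$ proves (a).

(b) The two folds are independent, so $\E'\hat Q=\sum_C|C|^{-1}\|\int_{C\cap\Lambda'}\bm g+\bm u_C\|_2^2$ with $\|\bm u_C\|_2\lesssim e_n|C\cap\Lambda'\cap\cS|$. Since $\sum_C|C\cap\Lambda'\cap\cS|^2/|C|\le\lambda$, the triangle inequality gives the first bound. The same sum shows that $Q\lesssim\lambda$, which yields the second bound. The third is Lemma~\ref{lem:var} with a constant $G$.
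\end{proof}

\section{Proof of Proposition~\ref{prop:single}}
\label{app:single}

Since $|\theta|\le M$, it suffices to treat the unclipped averages. Condition on the first fold. By \eqref{kern}, both variances are $O\left(1/(nh_0^3)\right)=O(r_n^2)$.

Under positivity, $\hat q=p_{\bS}+O(e_n)$ on $\cS$, so the mean of $\tP$ is $\theta+O(h_0^{\beta-1}+e_n/h_0)$. The set $\{z\le1\}$ has volume one, and $\cT(\bs)=[0,1]$ on it. Under additivity, the mean of $\tA$ therefore has the same expansion. Lemma~\ref{lem:nuis}(a) now gives both upper bounds.

The intersection $\MP\cap\MA$ contains the submodel with $b\equiv1$, $f\equiv1$, and $Y=\bar m(T)+\epsilon$, where $\bar m\in\mathcal{H}^\beta(1)$ and $\epsilon$ is independent standard normal noise. In this univariate regression model, the minimax risk for $\bar m'(t_0)$ is at least of order $r_n$ \citep{stone}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
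\label{app:lower}

Let $\tau=c_1\tau_n$, where $c_1\in(0,1)$ is chosen in Appendix~\ref{app:hell}. Since $D>1$, we have $\tau/\rho\to0$.

\subsection{Construction of the Two Families}

The \emph{middle} of a cube is the concentric cube with half its side length. Partition $[0,1]^{d-1}$ into equal \emph{large cubes} $F$ whose side lies in $[\frac12\rho^{1/\gamma},\rho^{1/\gamma}]$. Partition the middle of each $F$ into equal \emph{small cubes} $F_k$ whose side lies in $[\frac12\tau^{1/\gamma},\tau^{1/\gamma}]$.

Fix a smooth $\psi:\mathbb{R}^{d-1}\to[0,1]$ that is positive exactly on the open unit cube and equals one on its middle. Let $\psi_F$ and $\psi_{F_k}$ be its copies rescaled to these cubes. Let $\Xi$ be the $2\pi$-periodic function with
$$\Xi(v)=\min\left\{1,\ \left(2-3|v|/\pi\right)_+\right\}\quad\text{for }|v|\le\pi.$$
Fix a smooth nondecreasing $\omega:[0,1]\to[-\frac12,\frac12]$ that is constant on $[0,\ell]$ and on $[1-\ell,1]$, with $\omega(t_0)=0$ and $\omega'(t_0)>0$.

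Each large cube has its own parameters $U\in[0,1]$ and $V_k\in[-\pi,\pi]$. For $\bx\in F$ and a small constant $c\le\frac14$, define
\begin{align*}
b_{\mathrm{pos}}(t,\bx)&=1+c\rho U\psi_F(\bx)+c\tau\sum_k\Xi(V_k)\,\psi_{F_k}(\bx),\\
b_{\mathrm{add}}(t,\bx)&=1+c\rho U\psi_F(\bx)+c\tau\sum_k\Xi\big(V_k+\omega(t)\big)\,\psi_{F_k}(\bx).
\end{align*}
Let $z_U=1+c\rho U$, and call $F_k\times(z_U,z_U+c\tau]$ the $k$th \emph{slab}. On this slab, put
$$\zeta(\bs)=\frac{z-z_U}{c\tau\psi_{F_k}(\bx)},\qquad \xi(\bs)=\frac{\pi\{2-\zeta(\bs)\}}3,\qquad A(\bs)=c'\tau^{\sigma/\gamma}\vartheta_k(\bs).$$
Here, $c'>0$ is another small constant. The function $\vartheta_k$ is a fixed nonzero smooth bump with values in $[0,1]$, rescaled to have compact support inside $(\text{middle of }F_k)\times(z_U,z_U+c\tau)$. The two outcome models vanish outside the slabs. On the $k$th slab, they are
$$\mu_{\mathrm{pos}}(t,\bs)=A(\bs)\,\frac{\sin\xi(\bs)}{\xi(\bs)}\,\sin\omega(t),\qquad \mu_{\mathrm{add}}(t,\bs)=-A(\bs)\sin V_k,$$
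with the value zero wherever $A=0$. In each family, $(T,\bS)$ is uniform on $\cJ$. We take $Y(t)=\mathrm{sign}\{\mu(t,\bS)-\epsilon\}$, where $\epsilon$ is independent and uniform on $[-1,1]$.

We now check the assumptions. The sum over all large cubes of $c\rho U\psi_F$ has increments $O\big(c\rho\min\{1,\|\bx-\bx'\|\rho^{-1/\gamma}\}\big)=O(c\|\bx-\bx'\|^\gamma)$. The same bound holds for the small bumps, whose Lipschitz constant in $t$ is $O(\tau)$. Thus, Assumption~\ref{a:supp}(a) holds for small $c$.

The flat pieces of $\Xi$ have length $2\pi/3>1$, so $\Xi$ is monotone on every interval of length one. Hence, $b_{\mathrm{add}}(\cdot,\bx)$ is monotone, and it is constant on each of $[0,\ell]$ and $[1-\ell,1]$. Every nonempty $\cT(\bs)$ is therefore an interval containing one of these segments, which gives Assumption~\ref{a:supp}(b). Assumption~\ref{a:den} holds with $f=1/|\cJ|\in[\frac12,1]$.

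On the support of $A$, the function $\xi$ is affine in $z$ with values in $[\frac\pi3,\frac{2\pi}3]$. The derivatives of order $j$ of either outcome model are thus $O(c'\tau^{(\sigma-j)/\gamma})$, and those in $t$ alone are $O(c')$. For small $c'$, the two families lie in $\MP\cap\cM^\sigma$ and $\MA\cap\cM^\sigma$, respectively.

\subsection{Matching of Single Observations}

Fix $U$, a point $\bs$ in the $k$th slab, $t\in[0,1]$, and $y\in\{-1,1\}$. Let $V_k$ be uniform on $[-\pi,\pi]$. We claim that, in \emph{both} families,
\begin{equation}\label{match}
\E_{V_k}\left[\one_{\cJ}(t,\bs)\{1+y\mu(t,\bs)\}\right]=\one_{\{\zeta(\bs)\le1\}}\,\frac{\xi(\bs)+yA(\bs)\sin\xi(\bs)\sin\omega(t)}{\pi}.
\end{equation}
If $\zeta>1$, the point is never in $\cJ$. If $\zeta\in(0,1]$, then $\{\Xi\ge\zeta\}$ is the arc $[-\xi,\xi]$ modulo $2\pi$. The point is thus in $\cJ$ with probability $\xi/\pi$ in both families, which proves \eqref{match} for the first family. For the second family, it remains to note that
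$$\frac1{2\pi}\int_{-\xi}^{\xi}-\sin\{v-\omega(t)\}\,dv=\frac{\sin\xi\,\sin\omega(t)}{\pi}.$$

\subsection{Hellinger Distance Between the Mixtures}
\label{app:hell}

Consider a Poisson process of points $(t,\bs,y)$ with intensity $n\one_{\cJ}(t,\bs)\{1+y\mu(t,\bs)\}$. Its total mass is $2n|\cJ|\ge2n$, so it has at least $n$ points with probability at least $1-2/n$. On that event, $n$ points drawn from it without replacement are an independent sample from $\P$. It thus suffices to prove the lower bound in the Poisson experiment.

The points with $z\le1$ have the same law for all parameters. The remaining points fall in the boxes $\mathcal{B}_F=[0,1]\times F\times(1,1+2c\rho]$, independently across $F$. Let $\Pi$ be the Poisson law with constant intensity $n$ on $\mathcal{B}_F\times\{-1,1\}$. Its total mass is $\lambda_F=2n|\mathcal{B}_F|\le4c\le1$. The likelihood ratio of a configuration $\cN$ with respect to $\Pi$ is
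$$\exp\left(\lambda_F-2n|\cJ\cap\mathcal{B}_F|\right)\prod_{(t,\bs,y)\in\cN}\one_{\cJ}(t,\bs)\{1+y\mu(t,\bs)\}.$$

Under the \emph{base prior}, $U$ has density $2(1-u)$ on $[0,1]$, the $V_k$ are uniform, and all are independent. For each family, we use the prior whose density with respect to the base prior is proportional to $\exp(2n|\cJ\cap\mathcal{B}_F|)$, independently across $F$. This density lies in $[e^{-1},e]$, and it cancels the exponential factor above. For $i\in\{\mathrm{pos},\mathrm{add}\}$, the mixture on $\mathcal{B}_F$ therefore has $\Pi$-density $\mathcal{L}_i/\E_\Pi\mathcal{L}_i$, where
$$\mathcal{L}_i(\cN)=\E_U\mathcal{L}_i(\cN|U),\qquad \mathcal{L}_i(\cN|U)=\E_{\bm V}\prod_{(t,\bs,y)\in\cN}\one_{\cJ}(t,\bs)\{1+y\mu(t,\bs)\}.$$
These expectations are under the base prior. Moreover, $\E_\Pi\mathcal{L}_i=\E_{U,\bm V}\exp(2n|\cJ\cap\mathcal{B}_F|-\lambda_F)\ge e^{-1}$.

$\bullet$ {\bf Configurations without a close pair:} Call two points \emph{close} if their $\bx$-coordinates lie in the same small cube and their $z$-coordinates differ by at most $c\tau$. If $\cN$ has no close pair, then each slab contains at most one point, whatever the value of $U$. The factors of points outside the slabs do not involve $\bm V$ and agree in the two families. By \eqref{match} and the independence of the $V_k$, we obtain $\mathcal{L}_{\mathrm{pos}}(\cN)=\mathcal{L}_{\mathrm{add}}(\cN)$.

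$\bullet$ {\bf Arbitrary configurations:} Let $\cN$ have $N\ge1$ points, and put
$$u_*=\max_{(t,\bx,z,y)\in\cN}\frac{z-1}{c\rho\,\psi_F(\bx)}.$$
If $U\ge u_*$, all points lie in $\cJ$ and outside the slabs, so $\mathcal{L}_i(\cN|U)=1$. If $U<u_*-\tau/\rho$, the maximizing point lies outside $\cJ$ because $\sum_k\psi_{F_k}\le\psi_F$, so $\mathcal{L}_i(\cN|U)=0$. In all cases, $0\le\mathcal{L}_i(\cN|U)\le2^N$.

Let $p_0^2$ and $p_1^2$ be the base probabilities of $\{U\ge u_*\}$ and $\{U\ge u_*-\tau/\rho\}$, with $p_0,p_1\ge0$. The square root of the survival function of $U$ is $1$-Lipschitz on $\mathbb{R}$, so $p_1\le p_0+\tau/\rho$. It follows that
$$p_0^2\le\mathcal{L}_i(\cN)\le p_0^2+2^N(p_1^2-p_0^2)\le\left(p_0+2^N\tau/\rho\right)^2 .$$
Since this holds for both families, $\big|\sqrt{\mathcal{L}_{\mathrm{pos}}(\cN)}-\sqrt{\mathcal{L}_{\mathrm{add}}(\cN)}\big|\le2^N\tau/\rho$.

$\bullet$ {\bf Combining the two cases:} Let $N_2$ be the number of ordered close pairs. The Mecke formula \citep[Theorem 4.4]{lp} computes the mean of a sum over ordered pairs by adding two points to the process and integrating them against the intensity. It gives
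$$\E_\Pi[4^NN_2]=16\,\E_\Pi[4^N]\,\E_\Pi[N_2]\le16e^{3\lambda_F}\cdot\lambda_F\cdot4cn\tau|F_k|\lesssim n\tau^D=(\tau/\rho)^D.$$
Therefore, $\E_\Pi\big(\sqrt{\mathcal{L}_{\mathrm{pos}}}-\sqrt{\mathcal{L}_{\mathrm{add}}}\big)^2\lesssim(\tau/\rho)^{D+2}$. Both square roots have $L_2(\Pi)$-norm at least $e^{-1/2}$, so normalizing them multiplies their distance by at most $2\sqrt e$.

The squared Hellinger distance is subadditive over products, and there are $O(\rho^{1-D})$ large cubes. By \eqref{balance}, the squared Hellinger distance between the full mixtures is at most a constant times
$$\rho^{1-D}(\tau/\rho)^{D+2}=c_1^{D+2}.$$
The constant does not depend on $c_1$. We fix $c_1$ so that the total variation distance is at most $0.1$.

\subsection{Separation of the Derivative Effects}
\label{app:sep}

In the additive family, $\theta=0$. In the positivity family, $\theta=\omega'(t_0)|\cJ|^{-1}\sum_F\theta_F$, where
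$$\theta_F=\sum_k\int_{k\text{th slab}}A(\bs)\,\frac{\sin\xi(\bs)}{\xi(\bs)}\,\one_{\{\zeta(\bs)\le\Xi(V_k)\}}\,d\bs .$$
The $\theta_F$ are independent, nonnegative, and $O(\tau^{1+\sigma/\gamma}|F|)$. On the support of $A$, we have $\sin\xi/\xi\ge0.4$. The event $\{\Xi(V_k)=1\}$ has base probability $1/3$, and hence prior probability at least $1/(3e)$. Thus, $\E\theta_F\gtrsim\tau^{1+\sigma/\gamma}|F|$.

The number of large cubes diverges. By Chebyshev's inequality, there is $c_\sigma>0$ such that $\theta\ge2c_\sigma\tau_n^{1+\sigma/\gamma}$ with prior probability tending to one. Given any $\hat\theta$, consider the test that selects the positivity family when $\hat\theta\ge c_\sigma\tau_n^{1+\sigma/\gamma}$. Its error probabilities under the two mixtures sum to at least $0.9-o(1)$. Under one of the mixtures, we therefore have $|\hat\theta-\theta|\ge c_\sigma\tau_n^{1+\sigma/\gamma}$ with probability at least $0.45-o(1)$. \qed

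\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The lower bound follows from Proposition~\ref{prop:single} and Theorem~\ref{thm:lower}, so we prove the upper bound.

\subsection{Two Sums Over the Scales}

We have $J\lesssim\log n$, and we claim that
\begin{equation}\label{sums}
\sum_{j=1}^Jv_jh_j^{\beta-1}\lesssim\varepsilon_n,\qquad \sum_{j=1}^J\sqrt{\frac{\rho}{n^2v_j^Dh_j^3}}\lesssim\varepsilon_n .
\end{equation}
Both sums are empty if $J=0$. If $J\ge1$, then $\varepsilon_n/2<v_J\le\varepsilon_n$ and $\rho>r_n$. The last inequality gives $D>\frac{2\beta+1}{\beta-1}>3a$. Since $a(\beta-1)>1$, the first sum is at most a constant times
$$h_0^{\beta-1}+v_J\sum_{i\ge0}2^{-i\{a(\beta-1)-1\}}\lesssim\varepsilon_n.$$
The second is at most a constant times $\sqrt{\rho/(n^2\varepsilon_n^D)}\,\sum_{i\ge0}2^{-i(D-3a)/2}$. This is $O(\varepsilon_n)$ by \eqref{balance} and $\varepsilon_n\ge\tau_n$.

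\subsection{Analysis of the Bias}

Let $w_{-1}=0$. For $j\ge0$, let $w_j=1$ outside $\Lambda$, and let $w_j(\bs)$ be the fraction of $I\times\mathcal{A}_j(\bs)$ that lies in $\cJ$ when $\bs\in\Lambda$. Then $0\le w_j\le1$, and for $\bs\in\cS$,
\begin{equation}\label{weights}
w_j(\bs)=0\ \text{ if }\dep(\bs)<v_j,\qquad w_j(\bs)=1\ \text{ if }z\le b_*(\bx)-(2L+2)v_j.
\end{equation}
In the first case, $\bs\in\Lambda$ because $\hat B\le B$ and $v_j\le\rho$. Every $(\bx',z')\in\mathcal{A}_j(\bs)$ then has $z'>B(\bx)+Lv_j\ge B(\bx')$. In the second case, every such point has $z'\le b_*(\bx)-Lv_j\le b_*(\bx')$, so $I\times\mathcal{A}_j(\bs)\subset\cJ$.

Define the population versions $\Delta=C_0\sum_{j=0}^JQ(v_j,\Lambda_j)/h_j$ and
$$\Gamma=\sum_{j=0}^J\int_{\cS}\hat q(\bs)\{w_j(\bs)-w_{j-1}(\bs)\}\int_{\cT(\bs)}\varphi_{h_j}(t)\left\{\mu(t,\bs)-(t-t_0)\tA\right\}dt\,d\bs .$$
Write $\Gamma=\textbf{Term I}+\textbf{Term II}$ for the contributions of $\cS_*$ and $\cV$.

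$\bullet$ {\bf Term I:} On $\cS_*$, the inner integral equals $\partial_t\mu(t_0,\bs)-\tA+O(h_j^{\beta-1})$ by \eqref{kern}. The weights telescope to $w_J$. By \eqref{weights}, $w_J=1$ on $\cS_*$ outside a set of volume $O(v_J)$. For $j\ge1$, \eqref{weights} also shows that $w_j=w_{j-1}$ on $\cS_*$ outside a set of volume $O(v_j)$. The total remainder is thus of order $v_J+h_0^{\beta-1}+\sum_{j\ge1}v_jh_j^{\beta-1}$, and \eqref{sums} gives
\begin{equation}\label{termI}
\textbf{Term I}=\int_{\cS_*}\hat q(\bs)\left\{\partial_t\mu(t_0,\bs)-\tA\right\}d\bs+O(\varepsilon_n).
\end{equation}

$\bullet$ {\bf Term II:} The difference $w_j-w_{j-1}$ vanishes outside $\Lambda_j\cap\{\dep\ge v_j\}$ and is bounded by one. Also, $\hat q\le M$, and the inner integral is at most $2Mh_j^{-1}\int|\varphi|$ in absolute value. By Lemma~\ref{lem:Q}(a),
\begin{equation}\label{termII}
|\textbf{Term II}|\le2M^2\int|\varphi|\cdot\sum_{j=0}^J\frac{|\cV\cap\Lambda_j\cap\{\dep\ge v_j\}|}{h_j}\le\Delta .
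\end{equation}

\subsection{Analysis of the Stochastic Error}

Let $\lambda_j=|\Lambda_j\cap\cS|$. The conditional mean of the $j$th summand of $\hat\Gamma$ in \eqref{Gamma} differs from the $j$th summand of $\Gamma$ only through at most two factors $f/\hat f$. The difference is therefore $O(e_n\lambda_j/h_j)$.

The part of this summand with $\bS\in\Lambda$ satisfies the conditions of Lemma~\ref{lem:var} with $v=v_j$ and $G$ a constant multiple of $|\varphi_{h_j}(T)|(1+|Y|)$. Since $p_{T|\bS}\le M^2/\ell$, we can take $\varsigma^2\asymp h_j^{-3}$. The part with $\bS\notin\Lambda$ vanishes for $j\ge1$. For $j=0$, it is an ordinary average with variance $O(1/(nh_0^3))$.

By Lemma~\ref{lem:Q}(b), the same bias and variance bounds hold for $\hat Q(v_j,\Lambda_j)/h_j$. Hence,
$$\E'|\hat\Gamma-\Gamma|+\E'|\hat\Delta-\Delta|\lesssim\sum_{j=0}^J\left\{\frac{e_n\lambda_j}{h_j}+\sqrt{\frac{\lambda_j}{nh_j^3}}+\sqrt{\frac{\lambda_j}{n^2v_j^Dh_j^3}}\right\}.$$
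We take expectations, using Lemma~\ref{lem:nuis}, Jensen's inequality, and the independence of $e_n$ and $\Lambda$. The term $j=0$ is $O(r_n)$ because $\lambda_0\le2$ and $nv_0^D=1$. For $j\ge1$, the first two terms sum to $O(J\sqrt\rho\,r_n)=O(r_n)$, and the third terms are bounded by \eqref{sums}. Thus,
\begin{equation}\label{stoch}
\E|\hat\Gamma-\Gamma|+\E|\hat\Delta-\Delta|\lesssim\varepsilon_n .
\end{equation}

\subsection{Conclusion Under Each Condition}

Let $\bar\theta=\tA+\mathrm{sign}(\Gamma)(|\Gamma|-\Delta)_+$. Soft thresholding is $1$-Lipschitz in each argument, so \eqref{stoch} gives $\E|\hat\theta_\cup-\bar\theta|\lesssim\varepsilon_n$.

Under positivity, $\cV$ is empty, $\Delta=0$, and $\hat q=p_{\bS}+O(e_n)$ on $\cS$. By \eqref{termI}, $\bar\theta=\tA+\Gamma=\theta+O(\varepsilon_n+e_n)$. Lemma~\ref{lem:nuis}(a) then gives $\E|\bar\theta-\theta|\lesssim\varepsilon_n$.

Under additivity, $\partial_t\mu(t_0,\bs)=\theta$ for all $\bs$. By \eqref{termI} and \eqref{termII},
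$$(|\Gamma|-\Delta)_+\le|\textbf{Term I}|\lesssim|\tA-\theta|+\varepsilon_n .$$
Proposition~\ref{prop:single} again gives $\E|\bar\theta-\theta|\lesssim\varepsilon_n$. \qed

\section{Proof of Theorem~\ref{thm:test}}
\label{app:test}

(a) Let $\hat Q=\hat Q(\rho,\Omega)+\hat Q(\tau_n,\Lambda)$, and define $Q$ likewise. Since $\cS_*\subset\cS(t_0)$, we have $\nu(\P)\le M|\cV|$. The points of depth less than $\tau_n$ have volume at most $\tau_n$, and the points of $\cS\setminus\Lambda$ have depth at least $\rho$. Applying Lemma~\ref{lem:Q}(a) at both scales gives
\begin{equation}\label{nuQ}
\nu(\P)\le M\left(\tau_n+2\ell^{-2}Q\right).
\end{equation}
As $D\ge d\ge3$, we have $n^{-1/2}\le\tau_n$. Lemmas~\ref{lem:nuis}(b) and \ref{lem:Q}(b), together with \eqref{balance}, show that
$$\E|\hat Q-\E'\hat Q|\lesssim\frac1{\sqrt n}+\sqrt{\frac{\rho}{n^2\tau_n^D}}\lesssim\tau_n,\qquad \frac Q2-O(e_n^2)\le\E'\hat Q\le2Q+O(e_n^2).$$
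Moreover, $\P(e_n^2>n^{-1/2})\le n^{1/4}\E e_n\to0$ uniformly, because $\frac{\beta}{2\beta+1}>\frac13$. By Markov's inequality, there is $C_1$ such that
$$Q/2-C_1\tau_n\le\hat Q\le2Q+C_1\tau_n$$
with probability at least $1-\delta$, uniformly over $\cM$. Under positivity, $Q=0$ and the test accepts on this event. If $\nu(\P)\ge C_2\tau_n$ with $C_2$ large, then \eqref{nuQ} gives $Q>4C_1\tau_n$ and the test rejects on this event.

(b) Use the mixtures of Appendix~\ref{app:lower} with $\sigma=0$. In the additive family,
$$\nu(\P)=\frac{c\tau}{|\cJ|}\sum_F\sum_k\int\psi_{F_k}(\bx)\,d\bx\int_0^1\left\{\Xi(V_k+\omega(t))-\Xi(V_k)\right\}_+dt .$$
The last integral lies in $[0,1]$. Its base mean is a positive constant because $\omega$ is not identically zero, and its prior mean is at least $e^{-1}$ times that constant. As in Appendix~\ref{app:sep}, Chebyshev's inequality over the large cubes gives $\nu(\P)\ge c_2\tau_n$ with prior probability tending to one. The mixtures are within total variation distance $0.1$, so the two error probabilities of any test sum to at least $0.9-o(1)$. \qed

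\end{document}
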